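# Minimal Forecast Horizons in Nonhomogeneous Markov Decision Processes with Polyhedral Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a stopping rule for finite state nonhomogeneous Markov decision processes in which the data of each future stage are known only to lie in a polytope. The product of the discount factor and the ergodic coefficient is assumed to be less than one. The rule stops at the minimal forecast horizon whenever a certain margin is positive, as it is for almost all initial rewards. For a fixed number of states, the running time is polynomial in the size of the data, the effective horizon and the reciprocal of the relative margin. When only a reward range and an ergodic coefficient are known, we prove the converse of the stopping theorem of Bean, Hopp and Duenyas. In that case, for a fixed number $n$ of states and fixed bounds, $O(\eta^{-(n-1)/2})$ convex programs give the worst loss from an action to accuracy $\eta$. The coefficient $1/2$ in the exponent is optimal under the strong exponential time hypothesis. The margin condition cannot be removed: exact testing is coNP-complete with three states in this special case, and undecidable with seven states for general polytopes.

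## 1. Introduction

Replacement, inventory and capacity decisions are usually made with data that change over time. Only the first decision is needed at once, and distant data are expensive to forecast. A *forecast horizon* is a time $N$ such that the data through $N$ determine an optimal first decision, whatever follows. The forecaster would like to stop at the smallest such time.

The rules of Bès and Lasserre (1986) and Bès and Sethi (1988) stop when one action leads the others by more than a bound on the tail. Hopp (1989) stops when one action is best for every salvage vector in a set $\Lambda$ that contains the true relative value function. Bean, Hopp and Duenyas (1992) test this condition with a mixed integer program. Their Theorem 2 says that a nonnegative objective certifies a forecast horizon, and their Theorem 3 bounds the loss otherwise. They prove no converse and no polynomial bound on computation. In closing, they ask whether $\Lambda$ can be reduced, and they doubt that shortest horizons can be found in the general model.

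Later work has taken two directions. Neustroev, de Weerdt and Verzijlbergh (2019) extend the mathematical programming approach to unbounded rewards and report shorter horizons, again from a sufficient condition. Cheevaprawatdomrong et al. (2007) solve every well posed problem with monotone structure, and Lortz et al. (2015) give conditions under which an optimal first decision can be finitely detected. Minimal horizons are available for special models, such as cash balance (Chand and Morton (1982)) and energy storage (Prat et al. (2024)). We know of no earlier rule proved to find them in general Markov decision processes.

We allow the advance information on each future stage to be any polytope of rewards and transition probabilities. It may specify, for instance, a known deterioration law, a price interval shared by all states, or monotone costs. The *basic information* used by Bean, Hopp and Duenyas, a reward range and an ergodic coefficient, is one case. Under their contraction hypothesis we prove the following.

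1. The main result, Theorem 3, gives a rule that never passes the minimal forecast horizon. It stops exactly there when a margin $\gamma$ is positive, which holds for almost all initial rewards, with all other data arbitrary. For a fixed number of states its work is polynomial in $1/\gamma$. With a tolerance $\epsilon>0$ it always halts and loses at most $\epsilon$. Rules that test a convex set of salvage vectors can be late by arbitrarily many periods (Theorem 8).
2. Under basic information, Hopp's condition is necessary as well as sufficient, and the loss bound is attained (Theorem 2). With $n$ states the loss can be approximated with accuracy exponent $(n-1)/2$ and no integer variables (Theorem 4). The coefficient $1/2$ is optimal under the strong exponential time hypothesis (Theorem 5).
3. Without a margin, the exact test is coNP-complete with three states under basic information (Theorem 6). For general polytopes, no algorithm always finds the minimal horizon, even with seven states (Theorem 7).

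Several tools are borrowed. We view the attainable value functions as the attractor of a family of contractions (Hutchinson (1981)) and cover it by a grid, as in Dellnitz and Hohmann (1997). Raising the precision until a random gap is resolved follows Beier and Vöcking (2006). Theorem 4 uses the approximation idea of Dudley (1974) and Bronshtein and Ivanov (1975). Hardness results analogous to Theorems 5 and 6 are known for neural networks of small input dimension (Froese et al. (2025)) and small width (Bournez et al. (2026)). Theorem 7 adapts the standard matrix encoding of Post's problem (Paterson (1970)) and is close to the undecidability results of Madani, Hanks and Condon (2003) for unobservable processes.

The process has states $1,\dots,n$, with $n\ge2$, and discount factor $0<\alpha\le1$. In state $i$ of stage $k$ there is a known set $A_k(i)$ of at most $m$ actions. Action $a$ has reward $r_k(i,a)$ and transition row $p_k(i,a)$. The initial state $\bar i$ has at least two actions. We are given $\bar r>0$ and $a_0\in(0,1]$. The data $\theta=(r,p)$ of a stage are *admissible* if any two rewards differ by at most $\bar r$ and any two rows satisfy $\frac12\sum_j|p_j-p'_j|\le a_0$. All stages are admissible, and throughout
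$$\lambda=\alpha a_0<1,\qquad M=\frac{\bar r}{1-\lambda},\qquad \|x\|=\max_{i,j}(x_i-x_j).$$

For each $k\ge1$ we know a polytope $D_k$ of admissible data containing the true data of stage $k$. It is described by linear inequalities, possibly with auxiliary variables. Under *basic information*, $D_k$ consists of all admissible data with rewards in $[0,\bar r]$. This normalization is harmless, since a constant added to all rewards of a stage affects no decision.

Section 2 characterizes forecast horizons, and Section 3 gives the rule and the main theorem. Section 4 treats basic information. Section 5 proves the lower bounds, Section 6 compares the rule with earlier ones, and Section 7 concludes.

## 2. An Exact Stopping Criterion

For stage data $\theta=(r,p)$ let
$$(T_\theta x)(i)=\max_a\{r(i,a)+\alpha\,p(i,a)\cdot x\},$$
and write $T_k$ for the operator of the true stage $k$. For an initial action $a$, horizon $N$ and salvage vector $L$, put
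$$Q_N(a,L)=r_0(\bar i,a)+\alpha\,p_0(\bar i,a)\cdot T_1\cdots T_NL,$$
$$G_N(a,L)=Q_N(a,L)-\max_{b\ne a}Q_N(b,L).$$
Adding a constant to $L$ does not change $G_N$. We therefore write $[x]=x-x_n\mathbf 1$ and work in the subspace $x_n=0$, on which $\|\cdot\|$ is a norm. The first lemma is standard.

**Lemma 1** *For admissible $\theta$, $\|T_\theta x\|\le\bar r+\lambda\|x\|$ and $\|T_\theta x-T_\theta y\|\le\lambda\|x-y\|$. Moreover,*
$$|G_N(a,L)-G_N(a,L')|\le\lambda^{N+1}\|L-L'\|.\tag{1}$$

**Proof:** Any two rows of a stage satisfy $|(p-p')\cdot x|\le a_0\|x\|$, which gives the first inequality. The numbers $\alpha p\cdot(x-y)$, as $p$ ranges over these rows, lie in an interval of length at most $\lambda\|x-y\|$. Every coordinate of $T_\theta x-T_\theta y$ lies in the same interval, which gives the second. Applying it to stages $1,\dots,N$, and then comparing rows of stage 0, gives (1). ∎

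A *continuation* of stages $0,\dots,N$ is a choice of $\theta_k\in D_k$ for all $k>N$. Its relative value function is
$$L=\lim_{K\to\infty}[T_{\theta_{N+1}}\cdots T_{\theta_K}0].$$
By Lemma 1 the terms with indices $K$ and $K+1$ differ by at most $\lambda^{K-N}\bar r$, so the limit exists uniformly over continuations. Let $\Lambda_{N+1}$ be the set of these limits. It is a continuous image of a product of polytopes, and so is compact. It satisfies
$$\Lambda_k=\{[T_\theta x]:\theta\in D_k,\ x\in\Lambda_{k+1}\}\ \subseteq\ \Lambda:=\{x:x_n=0,\ \|x\|\le M\}.\tag{2}$$
Here $\Lambda$ is Hopp's set. (The report of Bean, Hopp and Duenyas also prints the constraint $x\ge0$. That would make state $n$ a worst state and must be omitted; see Section 6.)

As in their Theorem 3, the *loss* of $a$ in an infinite horizon problem is
$$\lim_{K\to\infty}\Big(\max_bQ_K(b,0)-Q_K(a,0)\Big).$$
We call $a$ *optimal* if its loss is zero. For $\alpha<1$ this is ordinary discounted optimality. For any $\alpha$, a unique optimal action is optimal in all long truncations, and so is algorithmically optimal in the sense of Hopp, Bean and Smith (1987).

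**Definition 1** *$N$ is a forecast horizon if some initial action is optimal in every continuation of stages $0,\dots,N$. The least such $N$ is $N^*$, with $N^*=\infty$ if there is none.*

Call a rule *valid* if the action it returns is optimal in every continuation of the data it has read. No valid rule stops before $N^*$. Define
$$g_N(a)=\min_{L\in\Lambda_{N+1}}G_N(a,L),\qquad g_N=\max_ag_N(a).$$

**Theorem 1** *The largest loss of $a$ over all continuations of stages $0,\dots,N$ is $\max\{0,-g_N(a)\}$. Hence $N$ is a forecast horizon if and only if $g_N\ge0$. Also,*
$$-\lambda^{N+1}M\le g_N\le g_{N+1}.\tag{3}$$

**Proof:** In a continuation with relative value function $L$,
$$G_K(a,0)=G_N(a,[T_{\theta_{N+1}}\cdots T_{\theta_K}0])\longrightarrow G_N(a,L).$$
The loss is thus $\max\{0,-G_N(a,L)\}$, which proves the first two claims. Some $a$ has $G_N(a,0)\ge0$, and then (1) and (2) give $g_N(a)\ge-\lambda^{N+1}M$. Finally, $G_{N+1}(a,L)=G_N(a,[T_{N+1}L])$, and $[T_{N+1}L]\in\Lambda_{N+1}$ whenever $L\in\Lambda_{N+2}$. ∎

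The sets $\Lambda_k$ need not be convex. Under basic information, however, they can be identified.

**Theorem 2** *Under basic information, $\Lambda_k=\Lambda$ for all $k\ge1$. Thus $N$ is a forecast horizon if and only if one action maximizes $Q_N(\cdot,L)$ for all $L\in\Lambda$. The largest shortfall of an action over $\Lambda$ is its loss in some continuation.*

**Proof:** Fix $L\in\Lambda$. In every future stage, give all actions of state $i$ the reward $(1-\lambda)(L_i-\min_jL_j)$ and the row $a_0e_i+(1-a_0)e_n$, where $e_i$ is the $i$th unit vector. These data are admissible, with rewards in $[0,\bar r]$. Their operator satisfies $[T_\theta x]=(1-\lambda)L+\lambda[x]$, so the relative value function is $L$. Now apply Theorem 1. ∎

Hopp's condition can be checked finitely. The value $Q_N(b,\cdot)$ is the maximum of the affine value functions $U$ of the policies that begin with $b$. For each such $U$, minimizing $Q_N(a,L)-U(L)$ over $\Lambda$ is a linear program. To write it, replace $T_1\cdots T_NL$ by a variable $v_1$ and impose
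$$v_k(i)\ge r_k(i,a')+\alpha\,p_k(i,a')\cdot v_{k+1}\quad(1\le k\le N,\ \text{all }i,a'),\qquad v_{N+1}=L.\tag{4}$$
The least solution of (4) is the dynamic programming solution, so this formulation is exact. There may be exponentially many policies to try.

## 3. Evaluating the Criterion

We now estimate $g_N(a)$ for arbitrary polytopes. The computation uses descriptions $D_k$ beyond stage $N$, but no true data beyond stage $N$.

**Lemma 2** *Let $0<\eta\le M$ and $J=\lceil\ln(2M/\eta)/(1-\lambda)\rceil$. All $g_N(a)$ can be computed within $\eta$ by solving at most*
$$J\,m^n\left(\frac{9M}{(1-\lambda)\eta}\right)^{2n-2}$$
*linear programs, each over the data of one stage, and at most as many $N$ period dynamic programs.*

**Proof:** Let $h=(1-\lambda)\eta/2$ and $\Gamma=(h\mathbb Z)^{n-1}\times\{0\}$. Start with $X_{N+J+1}=\{0\}$, and for $k=N+J,\dots,N+1$ set
$$X_k=\{y\in\Gamma:\ \|T_\theta x-y\|\le h\text{ for some }x\in X_{k+1},\ \theta\in D_k\}.$$
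Let $d_k$ be the Hausdorff distance between $X_k$ and $\Lambda_k$ in the norm $\|\cdot\|$.

Every point of $X_k$ is within $h$ of some $[T_\theta x]$ with $x\in X_{k+1}$ and $\theta\in D_k$. Conversely, rounding the coordinates of such a vector down to multiples of $h$ produces a point of $X_k$ within $h$ of it. By (2) and Lemma 1, $d_k\le h+\lambda d_{k+1}$. Since $d_{N+J+1}\le M$,
$$d_{N+1}\le\frac h{1-\lambda}+\lambda^JM\le\eta.$$
By (1), the number $\hat g(a)=\min_{x\in X_{N+1}}G_N(a,x)$ is within $\eta$ of $g_N(a)$. One dynamic program for each point of $X_{N+1}$ yields all these numbers.

It remains to construct the sets. In their definition, $\|y\|\le\bar r+h+\lambda\|x\|$. By induction all their points have norm at most $M+\eta/2\le2M$. The number of such grid points is at most
$$(1+4M/h)^{n-1}\le\big(9M/((1-\lambda)\eta)\big)^{n-1}.$$
Fix two of them, $x$ and $y$, and one action $\pi(i)$ for each state. Put $u_i=r(i,\pi(i))+\alpha\,p(i,\pi(i))\cdot x$. Because $x$ is fixed, the conditions
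$$(r,p)\in D_k,\qquad u_i\ge r(i,a)+\alpha\,p(i,a)\cdot x,\qquad (u_i-y_i)-(u_j-y_j)\le h\qquad(\text{all }i,j,a)$$
are linear in $(r,p)$. They are feasible for one of the at most $m^n$ choices of $\pi$ exactly when $\|T_\theta x-y\|\le h$ for some $\theta\in D_k$. Testing all pairs at each of the $J$ stages gives the bound. ∎

The rule has a tolerance $\epsilon\ge0$. It requests another period of data only after proving that the present data are insufficient.

**Stopping Rule**

Step 0: Set $N=0$.

Step 1: Read the data of stage $N$ and set $\eta=M$.

Step 2: Compute each $g_N(a)$ within $\eta$. Let $\hat g$ be the largest estimate, attained by $\bar a$.

Step 3: If $\hat g\ge\eta-\epsilon$, stop and return $\bar a$. Otherwise, if $\hat g<-2\eta$, increment $N$ and go to Step 1. Otherwise, halve $\eta$ and go to Step 2.

Define the *margin* of the problem by $\gamma=\inf_N|g_N|$. By Theorem 1, $\gamma>0$ exactly when $N^*$ is finite and $g_{N^*}>0$. The rule does not need to know $\gamma$.

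**Theorem 3** *Let $\lambda<1$, and let the $D_k$ be arbitrary polytopes of admissible data. Put $\tau=\min\{M,\max\{\epsilon,\gamma\}\}$.*

*(a) If $\tau>0$, the rule halts at some $N\le N^*$, and the returned action has loss at most $\epsilon$ in every continuation. With $H=\lceil\ln(12M/\tau)/(1-\lambda)\rceil$, it solves at most*
$$2H^2m^n\left(\frac{54M}{(1-\lambda)\tau}\right)^{2n-2}$$
*linear programs, and at most as many dynamic programs, each of horizon less than $H$.*

*(b) If $\gamma>\epsilon$, the rule halts at $N^*$, and the returned action is the unique optimal action in every continuation.*

*(c) Suppose the rewards $r_0(\bar i,a)$ are independent with densities at most $\phi$, and all other data are fixed. Then*
$$\Pr(\gamma<tM)\le\frac{4m\phi M\sqrt t}{1-\lambda},\qquad 0<t\le1.$$
*In particular, the rule with $\epsilon=0$ finds the minimal forecast horizon with probability one.*

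**Proof:** (a) In Step 3 we have $|\hat g-g_N|\le\eta$. If the rule stops, then $g_N(\bar a)\ge\hat g-\eta\ge-\epsilon$, and Theorem 1 bounds the loss. If it increments $N$, then $g_N<-\eta$, so $N<N^*$. Hence it never passes $N^*$.

If the rule halves $\eta$, then $-2\eta\le\hat g<\eta-\epsilon$. This implies
$$\epsilon<3\eta\qquad\text{and}\qquad\gamma\le|g_N|\le3\eta.\tag{5}$$
Every accuracy used is therefore at least $\tau/6$. By (3), an increment from $N$ requires $\lambda^{N+1}M>\tau/6$, and hence $N+1<H$. So the rule halts after visiting at most $H$ horizons.

In each use of Lemma 2 we have $J\le H$. At one horizon, the factors $\eta^{-(2n-2)}$ form a geometric sequence with ratio at least four, so their sum is at most $2(6/\tau)^{2n-2}$. The count follows.

(b) At termination, $g_N\ge-\epsilon>-\gamma$, so $g_N\ge\gamma$. Thus $N\ge N^*$, and (a) gives equality. Let $a^*$ attain $g_N$. It leads every other action by at least $\gamma$ throughout $\Lambda_{N+1}$. Every $a\ne a^*$ therefore has $g_N(a)\le-\gamma<-\epsilon$, so $\bar a=a^*$.

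(c) The quantity $g_N(a)$ is $r_0(\bar i,a)$ plus a term that does not involve this reward. Conditioning on the other rewards gives $\Pr(|g_N(a)|\le tM)\le2\phi tM$. Consequently $\Pr(|g_N|\le tM)\le2m\phi tM$.

Let $K=\lceil\ln(1/t)/(1-\lambda)\rceil$. If $|g_N|\le tM$ for some $N>K$, then (3) gives $-tM\le g_K\le g_N\le tM$. So $\gamma<tM$ implies $|g_N|\le tM$ for some $N\le K$, and
$$\Pr(\gamma<tM)\le2m\phi tM(K+1)\le\frac{2m\phi M\,t\,(2+\ln(1/t))}{1-\lambda}.$$
Now use $2+\ln(1/t)\le2/\sqrt t$. ∎

For rational data and fixed $n$, part (a) gives a running time polynomial in $M/\tau$, the effective horizon $1/(1-\lambda)$, and the encoding length of the data and polytopes consulted. In the setting of (c), with probability at least $1-\rho$, the factor $M/\tau$ is bounded by a polynomial in $m$, $\phi M$, $1/(1-\lambda)$ and $1/\rho$.

A small change gives a rule that is valid on every problem and never later than that of Bean, Hopp and Duenyas.

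**Corollary 1** *Take $\epsilon=0$ and fix $\eta_0>0$. Whenever Step 3 would halve an $\eta\le\eta_0$, test Hopp's condition instead, stopping if it holds and incrementing $N$ otherwise. The resulting rule is valid and stops no later than Hopp's rule. If $\gamma>3\eta_0$, it stops at $N^*$ with the work bound of Theorem 3.*

**Proof:** Either kind of stop certifies $g_N(a)\ge0$ for the returned action. Each horizon is processed in finitely many steps. If Hopp's condition holds at $N$, then $g_N\ge0$, so $\hat g<-2\eta$ cannot occur and the rule stops there. If $\gamma>3\eta_0$, then (5) shows that the modification is never used. ∎

## 4. A Faster Evaluation under Basic Information

The function $G_N(a,\cdot)$ is a difference of two convex functions. Only the subtracted one prevents its minimization over $\Lambda$ from being a linear program. We replace that function by a small family of supporting planes.

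**Theorem 4** *Under basic information, $g_N(a)$ can be computed within $\eta$ by solving*
$$\big\lceil\sqrt{nM/\eta}\,\big\rceil^{\,n-1}$$
*convex quadratic programs and as many linear programs, each with $O(n(N+1))$ variables. For fixed $n$ and $\tau>0$, the Stopping Rule then needs $O(mH(M/\tau)^{(n-1)/2})$ programs in all.*

**Proof:** For $x\in\mathbb R^{n-1}$ put
$$f(x)=\frac1M\max_{b\ne a}Q_N(b,(Mx,0)),\qquad X=\{x:(Mx,0)\in\Lambda\}\subseteq[-1,1]^{n-1}.$$
The function $f$ is a maximum of affine functions whose slopes are discounted probabilities. Its subgradients therefore lie in $[0,1]^{n-1}$.

Let $B=\lceil\sqrt{nM/\eta}\rceil$, and divide $[-1,2]^{n-1}$ into $B^{n-1}$ equal cubes. For the center $z$ of each cube, let $x_z$ minimize $f(x)+\frac12|x-z|_2^2$ over $\mathbb R^{n-1}$. With the constraints (4) and one variable for the maximum over $b$, this is a convex quadratic program. Its optimality condition says that $\xi_z=z-x_z$ is a subgradient of $f$ at $x_z$. Hence
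$$U_z(x):=f(x_z)+\xi_z\cdot(x-x_z)\le f(x)\quad\text{for all }x.$$

Given $x\in X$, take a subgradient $\xi$ at $x$, and let $z$ be the center of a cube containing $x+\xi$. The subgradient inequality at $x$ and the inequality $u\cdot w\le|u+w|_2^2/4$ give
$$f(x)-U_z(x)\le(\xi-\xi_z)\cdot(x-x_z)\le\tfrac14|x+\xi-z|_2^2\le\frac{9(n-1)}{16B^2}\le\frac\eta M.$$
By Theorem 2, it follows that
$$\min_z\ \min_{x\in X}\ \{Q_N(a,(Mx,0))-M\,U_z(x)\}$$
lies between $g_N(a)$ and $g_N(a)+\eta$. Each inner minimum is a linear program, again by (4).

For the last claim, sum over the actions, the at most $H$ horizons, and the accuracies $M2^{-j}\ge\tau/6$. ∎

Convex quadratic programs with rational data are solvable in polynomial time (Kozlov, Tarasov and Khachiyan (1980)). Thus, for fixed $n$ and $M$, the largest loss of an action is computable within $\eta\le1$ in time $O(\ell^c\eta^{-(n-1)/2})$. Here $\ell$ is the length of the input, including $\eta$, and $c$ is an absolute constant.

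## 5. Limits on Stopping Rules

Fix any rational $\alpha,a_0\in(0,1]$ with $\lambda<1$, and let $\bar r=1$. The lower bounds use relative values to carry out a computation.

A *step* is a map of $\mathbb R^{n-1}$ of the form
$$z\mapsto(f_1(z)-f_n(z),\dots,f_{n-1}(z)-f_n(z)),$$
where each $f_i$ is a maximum of rational affine functions $c\cdot z+c_0$. A *program* applies $N$ steps and then a rational affine function $f_0$. Denote its output by $F(z)$. Let $C,R\ge1$ be integers bounding $\sum_{j\ge1}|c_j|$ and $|c_0|$, respectively, over all affine functions used. Put $\delta=a_0/(2nC)$ and $\beta=\alpha\delta$.

**Lemma 3** *Given a program and a rational $0<s\le1/(4R)$, one can construct in polynomial time admissible stages $0,\dots,N$, with rewards in $[0,1]$ and two initial actions $\bar a,b$, such that*
$$G_N(\bar a,(sz,0))=-G_N(b,(sz,0))=\beta^{N+1}sF(z)\quad\text{for all }z.$$
*In stages $1,\dots,N$, state $i$ has one action for each affine piece of the corresponding $f_i$. If $s=1/(4R)$, then $(sz,0)\in\Lambda$ whenever $\max_j|z_j|\le2R$.*

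**Proof:** For a slope $c$ define
$$p(c)=\frac1n\mathbf 1+\delta\Big(c_1,\dots,c_{n-1},-\sum_{j=1}^{n-1}c_j\Big).$$
This is a probability vector, and any two such vectors are at total variation distance at most $2\delta C\le a_0$.

Place the steps at stages $N,N-1,\dots,1$, in order of application, and put $s_k=\beta^{N+1-k}s$. At stage $k$, represent the piece $c\cdot z+c_0$ by an action with row $p(c)$ and reward $\frac12+s_kc_0$. If the next value vector $v$ has $[v]=(s_{k+1}z,0)$, this action is worth
$$\frac12+\frac\alpha n\sum_jv_j+s_k(c\cdot z+c_0).$$
The first two terms are common to all states and actions. Hence $[T_kv]=(s_kz',0)$, where $z'$ is the image of $z$ under the step.

At stage 0, let $\bar a$ and $b$ represent $f_0$ and the zero function in every state. The identity follows by induction. The last claim holds because $\|(sz,0)\|\le4Rs=1\le M$. ∎

The strong exponential time hypothesis (Impagliazzo and Paturi (2001)) asserts that there is no $\kappa'<1$ such that, for every clause width $w$, satisfiability with $\nu$ variables can be decided in time $O(2^{\kappa'\nu})$. It implies that the exponent in Theorem 4 is asymptotically optimal.

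**Theorem 5** *Assume the strong exponential time hypothesis and basic information. There are no constants $c$ and $\kappa<1/2$ such that, for every fixed $n$, the largest loss of an action can be computed within $\eta$ in time $O(\ell^c\eta^{-\kappa n})$.*

**Proof:** Suppose such constants exist, with $c\ge1$ and $\kappa\ge0$. Take a formula of width $w$ with $\nu$ variables, and a constant $q\ge w$. After padding, split the variables into $q$ equal blocks. Label the $V=2^{\lceil\nu/q\rceil}$ assignments of a block by $2,4,\dots,2V$.

For each set $I$ of $w$ blocks, let $P_I$ consist of the tuples of labels that satisfy all clauses contained in these blocks. We may assume every $P_I$ is nonempty, since otherwise the formula is unsatisfiable. With $E=\{1,\dots,2V+1\}$ and Euclidean distance, define on $\mathbb R^q$
$$\rho_I(x)=\operatorname{dist}(x_I,P_I)^2-\operatorname{dist}(x_I,E^I)^2\ge0.$$
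A satisfying assignment gives a point with coordinates in $[2,2V]$ at which all $\rho_I$ vanish.

Conversely, suppose $\sum_I\rho_I(x)<1$. For each $I$, take $u\in P_I$ nearest to $x_I$. Then
$$\rho_I(x)=\sum_{l\in I}\big((x_l-u_l)^2-\operatorname{dist}(x_l,E)^2\big).$$
Each summand is nonnegative. It is also at least $2|x_l-u_l|-1$, because $u_l\pm1\in E$. Therefore $|x_l-u_l|<1$. At most one even integer is this close to $x_l$, so the tuples chosen for different $I$ agree on common blocks. Together they form a satisfying assignment.

We now compute $\sum_I\rho_I$ by a program on $z=(x,y)\in\mathbb R^{q+1}$, so that $n=q+2$. Put $W=4V+2$, and for $P\subseteq E^I$ let
$$\psi_P(x)=\frac1W\max_{u\in P}(2u\cdot x_I-u\cdot u).$$
Then $\psi_{E^I}-\psi_{P_I}=\rho_I/W$. The first step sets $y=0$. For each $I$, one further step uses
$$f_l=x_l+\psi_{P_I}\quad(l\le q),\qquad f_{q+1}=y+\psi_{E^I},\qquad f_n=\psi_{P_I}.$$
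It leaves $x$ unchanged and adds $\rho_I/W$ to $y$. Finish with $f_0=y-1/(2W)$.

Apply Lemma 3 with $C=w+1$, $R=w(2V+1)$, $s=1/(4R)$ and $N=1+\binom qw$. By Theorem 2, the largest loss of $\bar a$ is zero if the formula is unsatisfiable, and is $\beta^{N+1}s/(2W)$ if it is satisfiable. Accuracy $\eta=\beta^{N+1}s/(5W)$ distinguishes the two cases.

For fixed $q$ and $w$ we have $1/\eta=O(V^2)$. The input length and construction time are at most $V^w$ times a polynomial in $\nu$. Up to polynomial factors, satisfiability is thus decided in time
$$V^{cw+2\kappa(q+2)}=O\big(2^{\nu(2\kappa+(cw+4\kappa)/q)}\big).$$
For every $w$, a sufficiently large $q$ makes the coefficient of $\nu$ smaller than $\kappa+\frac12<1$. This contradicts the hypothesis. ∎

The next result shows that, unless P = NP, polynomial dependence on the reciprocal of the accuracy cannot be replaced by polynomial dependence on its number of digits.

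**Theorem 6** *Assume basic information, three states and at most two actions per state.*

*(a) Deciding from the data of stages $0,\dots,N$ whether $N$ is a forecast horizon is coNP-complete.*

*(b) Unless P = NP, no valid rule both runs in time polynomial in the length of the data read and stops within a fixed polynomial of $N^*$ whenever $N^*$ is finite.*

**Proof:** (a) Failure is certified by giving, for each $a$, a policy beginning with another action for which the linear program following Theorem 2 has negative value. So the problem is in coNP.

Given positive integers $w_1,\dots,w_q$, it is NP-complete to decide whether $\sum_l\sigma_lw_l=0$ for some signs $\sigma_l=\pm1$ (Karp (1972)). Let
$$\chi(x)=\max\{x,-1\}-\max\{x-1,0\},$$
which is the sign of $x$ when $|x|\ge1$. Our program first maps $(x,y)$ to $(x,0)$. For $l=q,\dots,1$ it then applies
$$(x,y)\mapsto(x,y+w_l\chi(x))\qquad\text{followed by}\qquad(x,y)\mapsto(|x|-2^l,y).$$
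The first of these maps is a step with
$$f_3=w_l\max\{x-1,0\},\qquad f_1=x+f_3,\qquad f_2=y+w_l\max\{x,-1\}.$$
The second is a step with $f_3=0$. Finish with $(x,y)\mapsto(|x|,|y|)$ and $f_0=x+y-\frac12$. Every maximum has at most two pieces, and $N=2q+2$. Take $C=1+\max_lw_l$ and $R=\max\{2^q,\max_lw_l\}$.

Let $x_q$ be the initial value of $x$, and let $x_{l-1}=|x_l|-2^l$. The output is
$$F=|x_0|+\Big|\sum_lw_l\chi(x_l)\Big|-\frac12.$$
If $|x_0|\le1$, induction on $|x_l|=2^l+x_{l-1}$ gives $1\le|x_l|\le2^{l+1}-1$ for every $l\ge1$. All $\chi(x_l)$ are then $\pm1$. So if no signed sum vanishes, $F\ge\frac12$ everywhere, and $N$ is a forecast horizon.

Suppose instead that $\sum_l\sigma_lw_l=0$. Setting $x_0=0$ and $x_l=\sigma_l(2^l+x_{l-1})$ gives $F(x_q,0)=-\frac12$ with $|x_q|\le2R$. Also $F(0,0)>0$, since $x_q=0$ forces $|x_0|>1$. With $s=1/(4R)$, each initial action is strictly inferior somewhere in $\Lambda$. By Theorem 2, $N$ is not a forecast horizon.

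(b) Suppose the rule stops by $P(N^*)$, where we may take the polynomial $P$ to be nondecreasing and integer valued with $P(N)\ge N$. Use the same program with $K=P(N)$ and $s=\lambda^{K-N}/(4R)$. After stage $N$, let the rewards be zero and the rows be $a_0e_i+(1-a_0)e_3$. Each such stage multiplies relative values by $\lambda$, so
$$G_K\big(\bar a,(z/(4R),0)\big)=\beta^{N+1}sF(z).$$
If no signed sum vanishes, then $N^*\le N$ and the rule stops by $K$. If one vanishes, then $N^*>K$ and a valid rule cannot stop by $K$. The data through $K$ have polynomial length, so running the rule decides the signed sum problem in polynomial time. ∎

For general polytopes, an exceptional set of problems such as the one in Theorem 3 is unavoidable at any computational cost.

**Theorem 7** *No algorithm computes $N^*$ for all rational problems with seven states and $D_k=D$ for every $k$. This remains true when $N^*\le1$ and the optimal initial action is unique.*

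**Proof:** Post's correspondence problem gives finitely many pairs of words over $\{1,2\}$. It asks whether some nonempty sequence of pairs has equal concatenations, and it is undecidable (Post (1946)). We may assume that the two words of the first pair differ.

Read words as integers in base three. This encoding is injective, since no digit is zero. If the two concatenations have values $u$ and $u'$, put
$$\mu=(u^2,\ uu',\ u'^2,\ u,\ u',\ 1).$$
Appending pair $l$ changes $u$ and $u'$ affinely, so it maps $\mu$ to $B_l\mu$ for an integer matrix $B_l$. Let $\mu_l$ be the vector of pair $l$ alone. Choose $c$ so that $c\cdot\mu=(u-u')^2-\frac12$.

Use the rows $p(\cdot)$ of Lemma 3 with $n=7$ and with $C$ large enough for $c$ and all rows of the $B_l$. Future stages have one action per state. For each $l$ define two data sets.

- In $\theta_l$, all rewards are $\frac12$. State $i\le6$ has the row obtained by applying $p$ to row $i$ of $B_l$, and state 7 has row $p(0)$. On relative values $(z,0)$ this acts as $z\mapsto\beta B_lz$.
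- In $\theta'_l$, all rows are $p(0)$ and the reward vector is $\frac12\mathbf 1+s(\mu_l,0)$, where $s>0$ is small enough to keep all rewards in $[0,1]$. This acts as $z\mapsto s\mu_l$.

Let $D$ be the convex hull of these data sets. All its elements are admissible. Let $\mathcal K$ be the closed convex cone generated by the vectors $\mu$ of nonempty sequences. With one action per state, $T_\theta x$ is affine in $\theta$, so every element of $D$ maps $\mathcal K$ into itself. Since $0\in\mathcal K$, we get $\Lambda_1\subseteq\mathcal K\times\{0\}$. Also, $\Lambda_1$ contains a positive multiple of each generator, obtained from suitable stages $\theta_l$ followed by one stage $\theta'_l$.

Give the two initial actions $\bar a,b$ equal rewards and the rows $p(c),p(0)$. Then $G_0(\bar a,(z,0))=\beta c\cdot z$. If Post's problem has no solution, this is nonnegative on $\Lambda_1$, and $N^*=0$. If it has a solution, the expression takes both signs on $\Lambda_1$, since $c\cdot\mu_1>0$, and $N^*>0$.

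Finally, let the true data of every future stage be $\theta'_1$. Then $G_1(\bar a,\cdot)=\beta s\,c\cdot\mu_1>0$. So $N^*\le1$ and $\bar a$ is uniquely optimal, and computing $N^*$ decides Post's problem. ∎

## 6. Performance of the Stopping Rule

Theorem 2 turns a failed test into a proof that more data are needed. Consider Example 2 of Bean, Hopp and Duenyas under basic information, with $\alpha=0.9$, $a_0=0.6$, $\bar r=11$ and $M=550/23$. For $N=1$, action 2 leads action 1 by $0.09(2v_3-v_1-v_2)$, where $v=T_1L$. At $L=0$ the lead is $0.54$. At $L=(0,0,M)$,
$$v=(11+0.36M,\ 9+0.54M,\ 12+0.36M),$$
and the lead is $0.09(4-0.18M)\approx-0.027$. Hence no valid rule with this information stops before $N=2$, the horizon they report. The value $-0.027$ is the one in their Table 4. The normalized vector that gives it is $(-M,-M,0)$, which supports our reading of $\Lambda$.

With more information, one might try to shorten horizons by putting a smaller polytope of salvage vectors into the mixed integer program. No such choice can match Theorem 3.

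**Theorem 8** *For every $K\ge3$ there is a three state problem with $\bar r=2$, $\lambda=1-1/K$, $N^*=1$ and $\gamma=1/16$ that has the following property. For $N<K$, no initial action is best throughout any convex set containing $\Lambda_{N+1}$.*

**Proof:** Take $a_0=1$ and $\alpha=1-1/K$. Unless specified below, a state has one action, earns zero and stays where it is.

- At stage 0, action $\bar a$ earns $1/16$ and leads to state 1. Action $b$ earns zero and leads to state 2.
- At stage 1, state 1 chooses between moving to state 2 and moving to state 3, with zero reward. State 2 moves to states 1 and 2 with equal probabilities. Its reward is known in advance to lie in $[0,1]$ and is in fact zero.
- At stage $K$, state 1 chooses between rewards $t$ and $-t$, and state 2 earns $t$. It is known only that $t\in[-1,1]$.

All other data are known in advance. For $2\le k\le K$,
$$\Lambda_k=\{\alpha^{K-k}(|t|,t,0):|t|\le1\}.$$
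With the true data of stage 1,
$$G_1(\bar a,(x,y,0))=\frac1{16}+\alpha^2\Big(\max\{y,0\}-\frac{x+y}2\Big).$$
This equals $1/16$ on $\Lambda_2$, so $g_N=1/16$ for $N\ge1$. Before stage 1 is read, the lead of $\bar a$ ranges over $[1/16-\alpha,1/16]$. Hence $g_0=-1/16$, $N^*=1$ and $\gamma=1/16$, and the last claim holds for $N=0$.

For $1\le N<K$, a convex set containing $\Lambda_{N+1}$ contains both $0$ and $\alpha^{K-N-1}(1,0,0)$. At the first point $\bar a$ leads by $1/16$. At the second its lead is $1/16-\alpha^K/2$, which is negative because $\alpha^K\ge1/4$. ∎

On these problems the Stopping Rule with $\epsilon=0$ stops at $N=1$, after work polynomial in $K$. Every rule that tests a convex superset of the attainable salvage vectors must wait until stage $K$.

## 7. Conclusions and Further Work

When $\alpha a_0<1$, whether shortest forecast horizons can always be found depends on what is known about the future. With only a reward range and an ergodic coefficient, they can, and Hopp's set cannot be reduced. With general polyhedral information, no algorithm finds them on every problem. They can nevertheless be found whenever the margin is positive, with polynomial dependence on its reciprocal for a fixed number of states.

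The bounds are exponential in the number of states, which Theorem 5 indicates is unavoidable, and we have not tested the algorithms computationally. Under basic information and the strong exponential time hypothesis, the accuracy exponent is asymptotic to $n/2$. For general polytopes our upper bound is $2n-2$, and the best exponent remains open. It would also be useful to allow constraints that link successive stages, and to identify structured models for which the dependence on $n$ is polynomial.
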